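# The Exact Price of Invertibility in Domain-Invariant Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The target-risk bound of Johansson, Sontag and Ranganath (2019) has one unobservable term, the excess information loss of the representation. They conjectured that, under smoothness, this term is larger for less invertible representations, and proposed near-invertibility as the remedy. We determine how well this remedy can work. Let the label probability on $\mathbb R^d$ have a Lipschitz gradient, and let the domains be within distance $\tau$ as measured by such functions. Among representations that are at most $K$-to-one and let the source cover the target, the best guarantee on the information loss is of order exactly $\tau^{1-1/q}$. Here $q$ is an integer that we give explicitly for every $d$ and every $2\le K<3\cdot2^{d-1}$. The exponent equals $1/2$ for the most invertible representations, rises in steps, and reaches $1$ only when about $d$ bits may be discarded. The upper bound is attained by exactly invariant representations, and the lower bound requires only support.

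## 1 Introduction

A classifier trained in one hospital, or on one camera, is often deployed on inputs that its training data never covered. A common response is to map both domains into a space where they overlap. Johansson et al. (2019) observed that such a map must merge distinct inputs, and that merging can affect the two domains differently. They isolated this effect in a term $\eta$, which depends on unseen target labels and vanishes for invertible maps. They conjectured that under suitable smoothness $\eta$ grows as invertibility is lost, so that near-invertible maps would keep it under control.

We ask: how small can $\eta$ be made if the representation must create overlap and may merge at most $K$ inputs at a time?

First, we construct domains on which near-invertibility is harmful. No smooth function separates these domains by more than $\tau$. Yet every representation with support and small fibers has an information loss polynomially larger than $\tau$.

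Second, we show that these examples are the worst possible, by building invariant representations that match them for every $K$ and $d$. The optimal loss is a power of $\tau$ whose exponent is a staircase in $K$. In dimension $10$ it is as follows.

| $K$ | 2–11 | 12–19 | 20–41 | 42–59 | 60–99 | … | 1152–1535 | $\ge1536$ |
|---|---|---|---|---|---|---|---|---|
| exponent | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | … | 19/20 | 1 |

Finally, we discuss which part of the case for reconstruction losses survives.

## 2 Background

Let $\mathcal X\subset\mathbb R^d$ be the closed ball of diameter $1$ centered at the origin. The source and target domains have densities $p_s,p_t$ on $\mathcal X$. Labels are binary, and the risks $R_s,R_t$ use the zero-one loss. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$.

**Assumption 1 (Covariate shift with a smooth label).** In both domains, $p(Y=1\mid x)=g(x)$ for some $g\in\mathcal S$. The class $\mathcal S$ consists of the functions on $\mathbb R^d$ with $1$-Lipschitz gradient that satisfy $0\le g\le1$ and $|\nabla g|\le1$ on $\mathcal X$.

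For a signed measure $\nu$ on $\mathcal X$ of total mass zero, put
$$\|\nu\|=\sup_{g\in\mathcal S}\int g\,d\nu .$$
Since $1-g\in\mathcal S$ whenever $g\in\mathcal S$, this is a norm. The distance $\|p_t-p_s\|$ is the integral probability metric of the label class.

### 2.1 Support and information loss

A *representation* is a Borel map $\phi$ from $\mathcal X$ to a standard Borel space, and $Z=\phi(X)$. We call it

- *invariant* if $p_t(Z)=p_s(Z)$;
- *covering* if $p_t(Z)$ is absolutely continuous with respect to $p_s(Z)$;
- *$K$-to-one* if every fiber $\phi^{-1}(z)$ has at most $K$ points, so that at most $\log_2K$ bits are discarded.

Covering is weaker than both invariance and the sufficient support of Johansson et al. For a binary prediction function $f$, their Theorem 2 bounds $R_t(f\circ\phi)$ by the sum of a weighted source risk, a support divergence and the *excess target information loss*. In our setting the last term is
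$$\eta_\phi(f,g)=\mathbb E_{z\sim p_t}\Big[(1-2f(z))\big(\mathbb E_t[g(X)\mid z]-\mathbb E_s[g(X)\mid z]\big)\Big].$$
For invariant $\phi$, their bound is the identity $R_t=R_s+\eta_\phi$.

The best bound on $\eta_\phi$ that follows from Assumption 1 and holds for all $f$ is
$$\Lambda(\phi)=\sup_{f,\ g\in\mathcal S}\eta_\phi(f,g)=\sup_{g\in\mathcal S}\ \mathbb E_{z\sim p_t}\big|\mathbb E_t[g(X)\mid z]-\mathbb E_s[g(X)\mid z]\big|.$$
By Jensen's inequality, an invariant $\phi$ has $\Lambda(\phi)\ge\|p_t-p_s\|$, with equality for constant $\phi$. We want to know how much is added when $\phi$ must be nearly invertible.

**Definition 1.** For $0<\tau\le1$, let
$$\Lambda_K(\tau)=\sup_{\|p_t-p_s\|\le\tau}\ \inf\{\Lambda(\phi):\phi\text{ is covering and $K$-to-one}\}.$$

We take $K\ge2$, since an injective map cannot make disjoint domains overlap.

### 2.2 The thresholds

Let $\Pi_n(a)$ be the maximum of $\prod_{j=1}^n(a_j+1)$ over nonnegative integers $a_1,\dots,a_n$ with sum $a$. It is attained when the $a_j$ are as equal as possible, and it is nondecreasing in $n$ and $a$. For $n\ge1$, set
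$$N_{2n}=\Pi_n(d+1),\qquad N_{2n+1}=2\,\Pi_n(d-1).$$
Thus $N_2=d+2$, $N_3=2d$ and $N_{2d}=3\cdot2^{d-1}$.

**Definition 2.** For $2\le K<3\cdot2^{d-1}$, let $q(K,d)$ be the least $q\ge2$ with $N_q>K$. Note that $q(K,d)\le2d$.

## 3 Related work

Shalit et al. (2017) assume an invertible representation, and Bousmalis et al. (2016) encourage one through a reconstruction loss. Zhao et al. (2019) and Wu et al. (2019) prove lower bounds for invariant representations that are driven by a difference in label marginals. In our setting that difference is at most $\tau$, so it cannot account for a loss of order $\tau^{1-1/q}$. Akdemir (2026) relates invariance to reconstruction through Le Cam deficiencies, and Clivio et al. (2024) bound the bias that a representation causes in weighting problems. Optimal transport bounds (Redko et al., 2017) match points in pairs and correspond to our first step, the exponent $1/2$.

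Our tools come from analysis. The norm $\|\cdot\|$ is a version of the second-order metric of Zolotarev (1976), and we use the transport duality that Bołbotowski and Bouchitté (2024) proved for that metric. The number $3\cdot2^{d-1}$ is the sharp finiteness number in Whitney's extension problem for functions with Lipschitz gradient (Shvartsman, 1987; Brudnyi and Shvartsman, 2001). Our example with $q=2d$ is a quantitative relative of the examples showing that sharpness. Finiteness principles with inequality constraints are due to Fefferman et al. (2016) and Jiang et al. (2020).

We also borrow three techniques: Helly-type arguments along one path of a cluster tree (Shvartsman, 2008; Bierstone and Milman, 2007), randomly shifted grids (as in Indyk and Thaper, 2003), and repeated Carathéodory reduction (as in Litterer and Lyons, 2012).

The finiteness theorems concern the number of points at which only a constant factor is lost. We determine what is lost at every smaller number. To our knowledge, the exponents strictly between $1/2$ and $1$ and their thresholds are new, as is the connection to representations.

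## 4 Limitations of nearly invertible representations

In the following example, the source lies along a line and the target is a slight displacement of it. The displacements cancel at several scales, each in its own set of directions. A smooth label barely notices the whole pattern, but can notice any proper part of it.

**Example 1 (Nested displacements).** Fix $2\le q\le2d$ with $N_q>2$, and let $n=\lfloor q/2\rfloor$. For small $\tau$, put $A=\tau^{-1/q}$ and $r_j=A^{-j}$. Choose mutually orthogonal subspaces $V_1,\dots,V_n$ of dimensions $a_1,\dots,a_n$, and a unit vector $e$, as follows.

- If $q$ is odd, take $\sum a_j=d-1$ with $2\prod_j(a_j+1)=N_q$. Let $e$ be orthogonal to every $V_j$.
- If $q$ is even, take $\sum a_j=d$ with $a_n\ge1$ and $(a_n+2)\prod_{j<n}(a_j+1)=N_q$. Let $e\in V_n$. This is possible because $n\le d$, so a maximizer for $\Pi_n(d+1)$ has a part of size at least $2$.

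Let $u^j_0,\dots,u^j_{a_j}$ be the vertices of a regular simplex inscribed in the unit sphere of $V_j$, with $u_0^j=0$ if $a_j=0$. For $i\in\prod_j\{0,\dots,a_j\}$, define
$$x_i=e\sum_{1\le j<q/2}i_jr_j,\qquad y_i=x_i+\sum_{j=1}^n\frac{\tau}{r_j}\,u^j_{i_j}.$$
We call the $x_i$ *source centers* and the $y_i$ *target centers*. For even $q$, $x_i$ does not depend on $i_n$. In both cases there are $N_q$ distinct centers when $\tau$ is small.

Surround the centers by disjoint balls of a common radius at most $\tau$. Let $p_s$ be uniform on the source balls and $p_t$ uniform on the target balls.

**Lemma 1.** *For small $\tau$, the domains of Example 1 satisfy $\|p_t-p_s\|\le C\tau$. Moreover, let $\xi$ be a function on the centers with $|\xi|\le1$ that has mean zero over the source centers and mean zero over the target centers. Then some $g\in\mathcal S$ equals $\frac12+cA\tau\,\xi$ at every center.*

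*Proof.* For a prefix $p=(i_1,\dots,i_{j-1})$ with $1\le j\le n$, let $o_p=e\sum_{l<j}i_lr_l$. Since $\tau\le r_n^2$, we have $|y_i-x_i|\le2\tau/r_n\le2\sqrt\tau\le 2r_n$. So the centers with prefix $p$ are within $Cr_j$ of $o_p$. For large $A$, all other centers are at distance at least $r_{j-1}/2$ from $o_p$.

Let $i$ be uniform and $g\in\mathcal S$. Given the prefix $p=(i_1,\dots,i_{j-1})$, the vector $u^j_{i_j}$ has mean zero. Taylor's theorem therefore gives
$$\mathbb E[g(y_i)-g(x_i)]\le2\tau+\sum_{j=1}^n\frac{\tau}{r_j}\,\mathbb E\big\langle\nabla g(x_i)-\nabla g(o_p),u^j_{i_j}\big\rangle\le C\tau .$$
Passing from centers to balls adds at most $2\tau$. This proves the first claim.

Fix a smooth $\chi$ that equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$. For $p$ as above and $w\in V_j$, consider
$$F_{p,w}(x)=r_{j-1}\,\chi\Big(\frac{x-o_p}{r_{j-1}}\Big)\langle w,x-o_p\rangle .$$
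Its values, gradient and Hessian are bounded by $C|w|$. It vanishes at centers with another prefix. If $i$ has prefix $p$, then $x_i-o_p$ is orthogonal to $V_j$; when $q$ is even and $j=n$, it is zero. Hence
$$F_{p,w}(x_i)=0,\qquad F_{p,w}(y_i)=A\tau\langle w,u^j_{i_j}\rangle .$$

Every mean-zero function of $i_j$ has the form $\langle w,u^j_{i_j}\rangle$. Every mean-zero function of $i$ is the sum of its martingale differences. So if $\xi$ vanishes on the source centers, then $A\tau\xi$ is interpolated by a sum of at most $C$ functions $F_{p,w}$ with $|w|\le C$.

For general $\xi$, let $r=r_n$ if $q$ is odd and $r=r_{n-1}$ if $q$ is even. Then $A\tau\le r^2$ and $|y_i-x_i|\le2r/A$, and distinct source centers are at least $r$ apart. Sum the bumps $A\tau\,\xi(x')\chi((x-x')/r)$ over the distinct source centers $x'$. The sum has values, gradient and Hessian bounded by $C$, and it equals $A\tau\xi(x_i)$ at both $x_i$ and $y_i$. What remains to be interpolated vanishes on the source centers and has mean zero on the target centers, so the previous case applies.

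Multiplying the interpolant by a small $c$ and adding $\frac12$ gives $g$. ∎

**Theorem 1.** *Let $2\le K<3\cdot2^{d-1}$ and $q=q(K,d)$. For every $0<\tau\le1$, there are domains with $\|p_t-p_s\|\le\tau$ on which every covering $K$-to-one representation has*
$$\Lambda(\phi)\ge c\,\tau^{1-1/q}.$$

*Proof.* Use Example 1 with small $\tau$. Let $\alpha_z$ and $\beta_z$ be the conditional laws, given $Z=z$, of the ball containing $X$ in the source and in the target. Let $\bar\alpha,\bar\beta$ be the corresponding uniform laws. Since $\phi$ is covering, both conditional laws are defined for $p_t$-almost every $z$.

For each center, apply Lemma 1 to the following $\xi$. On that center's domain, it is the indicator of the center minus its mean. On the other domain, it is zero. Then $|\beta_z(\xi)-\alpha_z(\xi)|$ is the absolute value of one coordinate of $\alpha_z-\bar\alpha$ or $\beta_z-\bar\beta$. Averaging over the $N_q$ centers gives
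$$\Lambda(\phi)\ \ge\ cA\tau\ \mathbb E_{z\sim p_t}\big[\|\alpha_z-\bar\alpha\|_1+\|\beta_z-\bar\beta\|_1\big]-2\tau. \tag{1}$$

If $\phi$ is $K$-to-one, every fiber misses one of the $N_q>K$ balls. The bracket is then at least $1/N_q$, so $\Lambda(\phi)\ge c\tau^{1-1/q}$ for small $\tau$. Rescaling $\tau$ by a constant gives $\|p_t-p_s\|\le\tau$. Larger values of $\tau$ follow by decreasing $c$. ∎

**Remark 1.** Inequality (1) holds for every covering representation, including randomized ones, so the obstruction is not specific to counting preimages. Suppose a decoder recovers target inputs with probability at least $3/N_q$. Then $\mathbb E\max_i\beta_z(i)\ge3/N_q$, while $\bar\beta\le2/N_q$, and (1) gives the same lower bound.

> For smooth labels, a representation that creates support and discards at most $d$ bits cannot, in general, keep its information loss proportional to the distance between the domains.

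## 5 A matching bound for invariant representations

To build a representation with small fibers, we cut the difference between the domains into small pieces, each nearly invisible to smooth labels.

**Definition 3.** Let $\mu$ be a finitely supported signed measure of mass zero. A *$K$-splitting* of $\mu$ is a finite decomposition $\mu=\sum_k\nu_k$ in which each $\nu_k$ has mass zero, has at most $K$ atoms, and equals $\theta_k\mu$ for some function $\theta_k\ge0$.

The sign condition ensures that a piece uses only mass that the domains actually have. We write $\mu_+$ and $\mu_-$ for the positive and negative parts of $\mu$.

**Lemma 2.** *Let $0<\gamma\le1$. Suppose that every finitely supported $\mu$ on $\mathcal X$ with mass zero and $\mu_+(\mathcal X)\le1$ has a $K$-splitting with $\sum_k\|\nu_k\|\le B\|\mu\|^\gamma$. Then any domains with $\|p_t-p_s\|\le\tau\le1$ have an invariant $K$-to-one representation with $\Lambda(\phi)\le(3B+2)\tau^\gamma$.*

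The pieces are assembled from a coupling whose displacements are short and cancel locally.

**Lemma 3.** *Let $\mu$ be as in Lemma 2, with $\tau=\|\mu\|$. There is a coupling $\pi(dx,dy)$ of $\mu_-$ and $\mu_+$ such that, for every bounded Lipschitz $\Phi:\mathbb R^d\to\mathbb R^d$,*
$$\int|y-x|^2d\pi\le21\tau,\qquad\int\langle y-x,\Phi(x)\rangle\,d\pi\le12\tau\big(\|\Phi\|_\infty+\operatorname{Lip}\Phi\big).$$

Both lemmas are proved in Appendix A.

**Theorem 2.** *Let $\|p_t-p_s\|\le\tau\le1$.*

1. *If $2\le K<3\cdot2^{d-1}$ and $q=q(K,d)$, there is an invariant $K$-to-one representation with $\Lambda(\phi)\le C\tau^{1-1/q}$. Hence, under Assumption 1, every $f$ satisfies*
$$R_t(f\circ\phi)\le R_s(f\circ\phi)+C\tau^{1-1/q}.$$
2. *If $K\ge3\cdot2^{d-1}$, the same holds for every integer $q\ge2$, with $C$ depending on $d$ and $q$.*

*Proof sketch.* Take nested grids at scales $r_j=A^{-j}$, with $A\approx\tau^{-1/q}$. By Lemma 3, after a random shift, the net displacements of the cells at scale $r_j$ have total length $O(\tau/r_j)$. Carathéodory's theorem lets us retain $d+1$ children of each cell without changing its net displacement. This produces pieces of bounded size. A label's gradient varies by at most $r_{j-1}$ across a parent cell, so each scale costs $O(r_{j-1}\tau/r_j)=O(A\tau)$.

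These pieces are still too large, because they spend $d$ dimensions at every scale. Helly's theorem shows that the scales can share the $d$ dimensions at the cost of a constant factor. This gives the products $N_q$. The full proof is in Appendices A.3–A.5. ∎

**Corollary 1.** *For $2\le K<3\cdot2^{d-1}$ and $0<\tau\le1$,*
$$c\,\tau^{1-1/q(K,d)}\le\Lambda_K(\tau)\le C\,\tau^{1-1/q(K,d)}.$$
*For $K\ge3\cdot2^{d-1}$, $\Lambda_K(\tau)=\tau^{1+o(1)}$ as $\tau\to0$. Both statements remain true if Definition 1 is restricted to invariant representations.*

*Proof.* Only the lower bound for large $K$ remains. Take uniform domains on balls of radius $\tau/8$ centered at $\pm\tau e/4$, for a unit vector $e$. Their distance is at most $\tau$. The label $g(x)=\frac12+\langle e,x\rangle$ gives $\Lambda(\phi)\ge\tau/4$ for every covering $\phi$. ∎

For fixed $n$, both $N_{2n}$ and $N_{2n+1}$ grow like $d^n$. If $K=\lfloor d^\kappa\rfloor$ with $\kappa>0$ not an integer, then for large $d$ the optimal exponent is
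$$1-\frac1{2\lceil\kappa\rceil}.$$

**Remark 2.** Our constant at the exact thresholds is very large. With somewhat larger fibers it is linear in $d$. Appendix A.5 shows that $K=2(d+1)^n$, $n\ge1$, gives $\Lambda(\phi)\le C_0\,nd\,\tau^{1-1/(2n+2)}$ with a universal $C_0$.

**Remark 3.** The representation can be made to retain a given classifier. Let $\psi$ be invariant with $\Lambda(\psi)\le\tau$, and let $h=f\circ\psi$. The restrictions of $p_t-p_s$ to $\{h=0\}$ and $\{h=1\}$ have mass zero and norm at most $\tau$. Apply the construction to each restriction and append $h(x)$ to the output. Then $h$ factors through $\phi$, and the bound on $\Lambda(\phi)$ at most doubles.

## 6 Discussion

The conjecture of Johansson et al. is informal, and one reading of it is true. If $\phi$ is invariant and $\hat x(z)\in\mathcal X$ is a decoder shared by both domains, the triangle inequality gives
$$\Lambda(\phi)\le\mathbb E_s|X-\hat x(Z)|+\mathbb E_t|X-\hat x(Z)|.$$
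However, the right side is at least the Wasserstein distance between the domains. In Example 1 with even $q$, that distance is of order $\sqrt\tau$. This justification of reconstruction losses therefore stops at the first step of the staircase.

Read as a claim that greater invertibility gives a better guarantee on $\eta$, the conjecture fails, and Corollary 1 says by how much. The corollary also shows that relaxing invariance to support never improves the worst-case exponent, although it can help greatly on particular problems.

Our results concern known distributions and worst-case labels, and the constants depend on $d$. The representations in Theorem 2 are only measurable. We do not know the corresponding rates for Lipschitz encoders, for encoders learned from samples, or for labels with more derivatives.

## A Proofs

### A.1 Proof of Lemma 2

Let $\rho=p_t-p_s$. Partition $\{\rho>0\}$ and $\{\rho<0\}$ into finitely many Borel sets $U_i$ of diameter at most $\tau$, and pick $x_i\in U_i$. The measure $\mu=\sum_i\rho(U_i)\delta_{x_i}$ has $\|\mu\|\le3\tau$. Take a $K$-splitting of it with $\sum_k\|\nu_k\|\le3B\tau^\gamma$.

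Since $\rho$ has no atoms, the sign condition lets us partition $U_i$ into sets $U_{ik}$ with $\rho(U_{ik})=\nu_k(\{x_i\})$. When this mass is nonzero, the isomorphism theorem for atomless standard probability spaces gives a Borel map $T_{ik}:U_{ik}\to[0,1]$. This map is injective off a null set and sends normalized $|\rho|$ to Lebesgue measure.

Put $\phi(x)=(k,T_{ik}(x))$ on $U_{ik}$. On the exceptional null sets and on $\{\rho=0\}$, put $\phi(x)=x$, with values in a disjoint copy of $\mathcal X$. Then $\phi$ is $K$-to-one.

For bounded measurable $u$,
$$\int u(\phi(x))\,\rho(dx)=\sum_k\nu_k(\mathcal X)\int_0^1u(k,t)\,dt=0,$$
so $\phi$ is invariant. Now take $u=1-2f$. Replacing $g$ by $g(x_i)$ on each $U_i$ gives
$$\eta_\phi(f,g)=\int u(\phi(x))\,g(x)\,\rho(dx)\le2\tau+\sum_k\Big|\int g\,d\nu_k\Big|\le(3B+2)\tau^\gamma.\qquad∎$$

### A.2 Proof of Lemma 3

We use Theorem 1.1 of Bołbotowski and Bouchitté (2024). Let $P,Q$ be probability measures on $\mathbb R^d$ with equal means and finite second moments. The theorem gives a random triple $(x,y',w)$ with $x\sim P$, $y'\sim Q$, $\mathbb E[w\mid x]=x$, $\mathbb E[w\mid y']=y'$ and
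$$\tfrac12\,\mathbb E\big[|w-x|^2+|w-y'|^2\big]=\sup_{\operatorname{Lip}\nabla u\le1}\int u\,d(Q-P).$$
By scaling, it applies to any two positive measures of equal mass and mean.

Assume $\mu\ne0$. Let $\lambda=\mu_+(\mathcal X)$ and $b=\lambda^{-1}\int x\,d\mu$. Then $|b|\le1$, and testing against affine functions gives $\lambda|b|\le\tau$. Apply the theorem to $\mu_-$ and the translate of $\mu_+$ by $-b$.

In the supremum we may assume $u(0)=0$ and $\nabla u(0)=0$. Then $\frac12+u\in\mathcal S$, and $|u(y-b)-u(y)|\le\frac32|b|$ for $y\in\mathcal X$. So the supremum is at most $3\tau$, and the resulting measure on triples satisfies
$$\int\big(|w-x|^2+|w-y'|^2\big)\le6\tau.$$

Set $y=y'+b$, and let $\pi$ be the marginal of $(x,y)$. From $y-x=b+(y'-w)+(w-x)$ we get $\int|y-x|^2d\pi\le3(\tau+6\tau)$. The two conditional mean identities give
$$\int\langle y-x,\Phi(x)\rangle=\int\langle b,\Phi(x)\rangle+\int\langle y'-w,\Phi(x)-\Phi(y)\rangle .$$
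By Cauchy–Schwarz, this is at most $\tau\|\Phi\|_\infty+\sqrt{126}\,\tau\operatorname{Lip}\Phi$. ∎

### A.3 A finiteness lemma with finitely many scales

Fix $n\ge1$, $A\ge2$, $r_j=A^{-j}$, a number $\sigma\in\{0,r_n\}$ and a finite set $E\subset\mathcal X$. In this subsection, constants depend only on $|E|$. In particular they do not depend on $A$.

For $0\le j\le n$, the *level-$j$ clusters* are the components of the graph on $E$ that joins points at distance at most $r_j$. Let $D(x,y)=r_j$, where $j$ is the deepest level at which $x$ and $y$ share a cluster. Then $D$ satisfies the ultrametric inequality, and
$$|x-y|\le|E|\,D(x,y),\qquad D(x,y)=r_j\text{ with }j<n\ \Longrightarrow\ |x-y|>r_{j+1}. \tag{2}$$

Put $\varrho(x,y)=|x-y|+\sigma$. For $S\subseteq E$ and a real function $h$ on $S$, let $[h]_S$ be the least $M$ for which some $G:S\to\mathbb R^d$ satisfies, for all $x,y\in S$,
$$|G(x)|\le M,\qquad|G(x)-G(y)|\le MD(x,y),$$
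$$|h(y)-h(x)-\langle G(x),y-x\rangle|\le M\varrho(x,y)D(x,y). \tag{3}$$
We call $G$ a *witness*. Replacing $G(x)$ in (3) by a vector within $M'D(x,y)$ of it increases $M$ by at most $M'$. We use this repeatedly.

Let $K_0=N_{2n}$ if $\sigma=r_n$, and $K_0=\max(N_{2n},N_{2n+1})$ if $\sigma=0$.

**Lemma 4.** *Let $S\subseteq E$ be nonempty.*

*(i) Every $h$ on $S$ extends to $E$ with $[h]_E\le C[h]_S$.*

*(ii) If $|S|>K_0$, then $[h]_S\le C\max_{w\in S}[h]_{S\setminus\{w\}}$.*

*Proof.* **Neighbors.** Let $|S|\ge2$ and $\ell\in S$. Consider the deepest cluster containing $\ell$ and another point of $S$. A point $x\in S\setminus\{\ell\}$ in that cluster is a *neighbor* of $\ell$ if
$$\varrho(\ell,x)\le(|E|+1)\varrho(\ell,w)\quad\text{for all }w\in S\setminus\{\ell\}.$$
For $w$ outside the cluster, this inequality follows from (2). So the nearest point of $S\setminus\{\ell\}$ within the cluster is always a neighbor.

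Suppose that $G$ witnesses $[h]_{S\setminus\{\ell\}}\le M$, that $x$ is a neighbor of $\ell$, and that (3) holds for $(x,\ell)$. Then setting $G(\ell)=G(x)$ witnesses $[h]_S\le CM$. Indeed, for any other $w$,
$$D(x,\ell),\,D(x,w)\le D(\ell,w),\qquad \varrho(x,\ell),\,\varrho(x,w)\le C\varrho(\ell,w).$$
This bounds $|G(\ell)-G(w)|$. Subtracting (3) for $(x,\ell)$ from (3) for $(x,w)$ gives (3) for $(\ell,w)$, and hence for $(w,\ell)$. We call this operation *attaching* $\ell$.

To prove (i), attach the points of $E\setminus S$ one at a time, defining $h(\ell)=h(x)+\langle G(x),\ell-x\rangle$.

**A path of clusters.** For (ii), assume $[h]_{S'}\le1$ for every proper subset $S'$ of $S$. From now on, clusters are intersected with $S$.

If $S$ meets several level-$1$ clusters, use a separate witness on each. Points $x,y$ in different level-$1$ clusters have $D(x,y)=1$. They also satisfy $|h(y)-h(x)|\le2\varrho(x,y)$, because $\{x,y\}$ is a proper subset. Thus $[h]_S\le3$.

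Otherwise let $S_1=S$, and let $S_{j+1}$ be a largest level-$(j+1)$ cluster in $S_j$. Stop at $S_m$ when $m=n$, or when all level-$(m+1)$ clusters in $S_m$ are singletons. Then $|S_m|\ge2$.

For $j<m$, the level-$(j+1)$ clusters in $S_j$ other than $S_{j+1}$ are the *side clusters of depth $j$*. The depth $j(w)$ of a point is the largest $j\le m$ with $w\in S_j$. Distinct points that are not in a common side cluster satisfy
$$D(w,w')=\max(r_{j(w)},r_{j(w')}). \tag{4}$$

We claim that at least one of the following holds.

- **(a)** Some $x_0\in S_m$ is a neighbor of every other point of $S_m$. In this case put $L=S_m\setminus\{x_0\}$.
- **(b)** There are four distinct points $\ell_0,x_0,\ell_1,x_1\in S_m$ with $x_i$ a neighbor of $\ell_i$, and either $\sigma=0$ or $m<n$. In this case put $L=\{\ell_0,\ell_1\}$.

If $\sigma=r_n$ and $m=n$, then $r_n\le\varrho\le(|E|+1)r_n$ on $S_m$, so (a) holds. Otherwise, let $\ell_0,x_0$ be a closest pair in $S_m$. If some other $\ell_1\in S_m$ has a nearest point $x_1\in S_m\setminus\{\ell_1\}$ outside this pair, then (b) holds. If not, every $\ell\in S_m\setminus\{x_0\}$ has $|\ell-x_0|\le2\operatorname{dist}(\ell,S_m\setminus\{\ell\})$, and (a) holds.

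**Convex constraints.** In case (a), let $H=\mathbb R^d$. In case (b), let $H$ be the hyperplane
$$\{\zeta:\langle\zeta,x_1-x_0\rangle=h(x_1)-h(x_0)\}.$$
On vectors $\zeta\in H$ with $|\zeta|\le3$, impose two kinds of constraint.

- For each side cluster $T$ of depth $j$: some witness $G_T$ of $[h]_T\le1$ satisfies $|G_T-\zeta|\le3r_j$ on $T$.
- For each pair $\{w,w'\}\subseteq S\setminus L$ not contained in a side cluster, and each pair consisting of a point of $L$ and its designated neighbor:
$$|h(w')-h(w)-\langle\zeta,w'-w\rangle|\le4\varrho(w,w')D(w,w').$$

Each constraint defines a convex set. We say that it *involves* the points of its cluster or pair.

Take at most $\dim H+1$ constraints. Let $S'$ consist of the points they involve, together with $x_0$ and, in case (b), $x_1$. We show that $S'\ne S$.

Suppose $S'=S$. Each point of $L$ is involved in only one constraint, which also involves its neighbor. So the chosen constraints themselves involve all of $S$. Give each cluster constraint the depth of its cluster, and each pair constraint the larger depth of its two points. Let $a_j$ count the chosen constraints of depth $j$. Let $W_j$ be the set of points involved in those of depth at least $j$.

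Then $W_j\supseteq S_j$. For $j<m$, a constraint of depth $j$ involves at most $|S_{j+1}|$ points, because $S_{j+1}$ is a largest subcluster and has at least two points. Hence $|W_j|\le(a_j+1)|W_{j+1}|$, and
$$|S|\le|W_m|\prod_{j<m}(a_j+1).$$

- In case (a), every constrained pair of depth $m$ contains $x_0$, so $|W_m|\le a_m+1$. Since $\sum a_j\le d+1$, we get $|S|\le\Pi_m(d+1)\le N_{2n}$.
- In case (b), $|W_m|\le2a_m$ and $\sum a_j\le d$, so $|S|\le2\Pi_m(d-1)\le N_{2n+1}$. If $\sigma=r_n$, then $m<n$, and so $2\Pi_m(d-1)\le\Pi_{m+1}(d)\le N_{2n}$.

Both cases contradict $|S|>K_0$.

**Applying Helly's theorem.** Since $S'$ is a proper subset, it has a witness $G$ with $M=1$. Let $\zeta$ be the projection of $G(x_0)$ onto $H$. In case (b), $\varrho(x_0,x_1)\le2|x_1-x_0|$ by (2). So in both cases $|\zeta-G(x_0)|\le2r_m$, by (3). It follows that $|\zeta|\le3$, and that $|G(w)-\zeta|\le3r_{j(w)}$ for all $w\in S'$. By (4), $\zeta$ satisfies the chosen constraints.

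Helly's theorem now gives one $\zeta$ that satisfies all the constraints. Define $G=G_T$ on each side cluster $T$, and $G=\zeta$ on $S_m\setminus L$. By (4), this witnesses $[h]_{S\setminus L}\le7$. Attaching the points of $L$ gives $[h]_S\le C$. ∎

### A.4 From finiteness to splittings

**Lemma 5.** *Let $E$ be finite. Let $[\cdot]_S$, for $S\subseteq E$, be seminorms on functions on $S$ that vanish on constants and do not increase under restriction. Suppose they satisfy (i) and (ii) of Lemma 4, with constant $B$ and with $K$ in place of $K_0$. For $\nu$ of mass zero on $E$, put*
$$\|\nu\|_E=\sup\Big\{\int h\,d\nu:[h]_E\le1\Big\}.$$
*If $\|\nu\|_E<\infty$, then $\nu$ has a $K$-splitting with $\sum_k\|\nu_k\|_E\le C\|\nu\|_E$, where $C$ depends only on $B$ and $|E|$.*

*Proof.* Let $S$ be the support of $\nu$, and suppose $|S|>K$. By (i) and (ii),
$$\Big|\int h\,d\nu\Big|\le B^2\|\nu\|_E\max_{w\in S}[h]_{S\setminus\{w\}}.$$
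The Hahn–Banach theorem gives $\nu=\sum_{w\in S}\nu_w$, where the $\nu_w$ are measures on $S$ with $|\int h\,d\nu_w|\le B^2\|\nu\|_E[h]_{S\setminus\{w\}}$. Each $\nu_w$ therefore has mass zero, has no atom at $w$, and satisfies $\|\nu_w\|_E\le B^2\|\nu\|_E$.

The densities $d\nu_w/d\nu$ sum to $1$ on $S$. So one of them, $\theta$, has $\max\theta\ge1/|S|$. It also has $\min\theta\le0$, since it vanishes at a point. Put
$$\theta'=\frac{\theta-\min\theta}{\max\theta-\min\theta}.$$
This function takes values in $[0,1]$ and attains both $0$ and $1$. The measures $\theta'\nu$ and $(1-\theta')\nu$ have mass zero, strictly smaller supports, and norms at most $(B^2|S|+2)\|\nu\|_E$. Repeat the argument on each. The recursion has depth at most $|E|$. ∎

### A.5 Proof of Theorem 2

By Lemma 2, it suffices to split a nonzero, finitely supported $\mu$ of mass zero with $\mu_+(\mathcal X)\le1$. Put $\tau=\|\mu\|\le1$, and take $\pi$ from Lemma 3. Note that $\int|y-x|\,d\pi\le\sqrt{21\tau}$.

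If $q=2$, split $\pi$ into single pairs and use $\|\delta_y-\delta_x\|\le|y-x|$.

For $q\ge3$, write $q=2n+1$ or $q=2n+2$. Put $A=\lfloor\tau^{-1/q}\rfloor+1$ and $r_j=A^{-j}$. Let $\sigma=r_n$ if $q$ is odd and $\sigma=0$ if $q$ is even. Then
$$\max\big(A\tau,\ r_n\sqrt\tau,\ \sigma r_n\big)\le2\tau^{1-1/q}. \tag{5}$$

**Step 1: grids.** Take nested grids $\mathcal Q_1,\dots,\mathcal Q_n$ of half-open cubes with diameters $r_1,\dots,r_n$. Shift them all by one uniform random point of a level-$1$ cube. The net displacement of a cell $Q$ is
$$v(Q)=\int_{x\in Q}(y-x)\,d\pi .$$

Let $Q_j(x)$ be the level-$j$ cell containing $x$. Let $\Phi_j(x)$ be the average over shifts of $v(Q_j(x))/|v(Q_j(x))|$, with $0/0=0$. Two points $x,x'$ lie in different level-$j$ cells with probability at most $d|x-x'|/r_j$. So $\|\Phi_j\|_\infty\le1$ and $\operatorname{Lip}\Phi_j\le2d/r_j$. By Lemma 3,
$$\mathbb E\sum_{Q\in\mathcal Q_j}|v(Q)|=\int\langle y-x,\Phi_j(x)\rangle\,d\pi\le\frac{36d\tau}{r_j}.$$
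We can therefore fix a shift for which
$$\sum_{j=1}^nr_{j-1}\sum_{Q\in\mathcal Q_j}|v(Q)|\le36\,ndA\tau. \tag{6}$$

**Step 2: pieces of bounded size.** Consider only cells that contain an atom of $\mu_-$. The children of a cell at level $j<n$ are its subcells at level $j+1$. The children of a level-$n$ cell $Q$ are the pairs $(x,y)$ of $\pi$ with $x\in Q$. The displacement of such a pair is its weight times $y-x$.

If $Q$ has $b$ children with displacements $v_1,\dots,v_b$, consider the polytope
$$\Big\{\theta\in\mathbb R_{\ge0}^b:\ \sum_i\theta_i=b,\ \ \sum_i\theta_iv_i=v(Q)\Big\}.$$
It contains $(1,\dots,1)$, and each of its vertices has at most $d+1$ nonzero entries. Independently for every cell, choose a random vertex with mean $(1,\dots,1)$.

Multiply the weight of each pair by the product of the chosen entries along its path. The resulting random measure has mean $\pi$ and has at most $(d+1)^n$ pairs in each level-$1$ cell. By induction from the finest level, its net displacement in any cell $Q$ is $v(Q)$ times a nonnegative random variable of mean $1$.

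Restrict each outcome to each level-$1$ cell, and weight it by its probability. This gives a finite decomposition $\pi=\sum_k\pi_k$ into measures with at most $(d+1)^n$ pairs. Their net displacements $v_k$ satisfy
$$\sum_k|v_k(Q)|=|v(Q)|\quad\text{for every cell }Q. \tag{7}$$

Let $\nu_k$ be the second marginal of $\pi_k$ minus the first, and let $E_k$ be its support. The $\nu_k$ form a $2(d+1)^n$-splitting of $\mu$.

**Step 3: the cost of the pieces.** Use the seminorms of Appendix A.3 on $E_k$, and let $G$ witness $[h]_{E_k}\le1$. By (3),
$$\int h\,d\nu_k\le\int\varrho D\,d\pi_k+\int\langle G(x),y-x\rangle\,d\pi_k .$$
Treating the cases $D=r_n$ and $D>r_n$ separately, (2) gives
$$\varrho D\le r_n|y-x|+\sigma r_n+2A|y-x|^2.$$

For the second integral, choose a point of $E_k$ in each cell that meets $E_k$. Telescope $G(x)$ along the chosen points of $Q_1(x),\dots,Q_n(x)$. We have $|G|\le1=r_0$, and $G$ varies by at most $r_j$ within a level-$j$ cell. Hence
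$$\int\langle G(x),y-x\rangle\,d\pi_k\le\sum_{j=1}^nr_{j-1}\sum_{Q\in\mathcal Q_j}|v_k(Q)|+r_n\int|y-x|\,d\pi_k .$$

Summing over $k$ and using (5), (6) and (7), we obtain
$$\sum_k\|\nu_k\|_{E_k}\le42A\tau+2r_n\sqrt{21\tau}+\sigma r_n+36\,ndA\tau\le C_0\,nd\,\tau^{1-1/q} \tag{8}$$
with a universal $C_0$.

The same calculation applies to $h=g\in\mathcal S$ and $G=\nabla g$, for which the remainder in (3) is at most $|y-x|^2/2$. So the right side of (8) also bounds $\sum_k\|\nu_k\|$. With $q=2n+2$, this proves Remark 2.

**Step 4: the exact size.** Suppose $q=q(K,d)$. By minimality of $q$, we have $K\ge N_{2n}$, and also $K\ge N_{2n+1}$ when $q=2n+2$. Thus $K\ge K_0$.

By Lemmas 4 and 5, each $\nu_k$ has a $K$-splitting whose total $\|\cdot\|_{E_k}$-norm is at most $C\|\nu_k\|_{E_k}$. The constant depends only on $d$, because $|E_k|\le2(d+1)^n$ and $n<d$. For $g\in\mathcal S$, the witness $\nabla g$ and (2) give $[g]_{E_k}\le|E_k|$. Hence $\|\nu\|\le|E_k|\,\|\nu\|_{E_k}$ for every $\nu$ of mass zero on $E_k$. Together with (8), this proves part 1.

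For part 2 we use the following theorem (Shvartsman, 1987; Brudnyi and Shvartsman, 2001). If a function on a finite subset of $\mathbb R^d$ extends from every subset of at most $3\cdot2^{d-1}$ points with $C^{1,1}(\mathbb R^d)$-norm at most $1$, then it extends from the whole set with norm at most $C$. This norm controls the function, its gradient and the Lipschitz constant of its gradient.

Run Steps 1–3 with any $q\ge3$, so that $\sum_k\|\nu_k\|\le C_0\,nd\,\tau^{1-1/q}$. On subsets $S$ of $E_k$, now use the seminorms
$$[h]'_S=\inf\{M\ge0:\ h=Mg+\text{constant on }S\text{ for some }g\in\mathcal S\}.$$
Their dual norm is $\|\cdot\|$, and property (i) is immediate.

For (ii), let $|S|>3\cdot2^{d-1}$, and suppose all proper subsets have seminorm less than $1$. After subtracting a constant, we may assume $|h|\le1$ on $S$. Multiply the extensions from proper subsets by a fixed smooth, compactly supported cutoff equal to $1$ on $\mathcal X$. They then have $C^{1,1}(\mathbb R^d)$-norm at most $C$, and the cited theorem gives $[h]'_S\le C$.

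Lemma 5 therefore splits every $\nu_k$ into pieces with at most $3\cdot2^{d-1}$ atoms, losing a factor that depends only on $d$ and $q$. This proves part 2. ∎
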